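# Sharp exchange rates between ambiguity aversion and observation noise in constrained stochastic markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two power utility investors with risk aversion $\gamma\neq1$ in a Brownian market with bounded random coefficients and convex constraints that allow the riskless portfolio. The first has homothetic robust preferences, with ambiguity aversion $\eta_i$ towards the $i$th Brownian motion. The second is ambiguity-neutral, but her payments may depend only on Gaussian indices of the individual Brownian motions, which she selects and reads with noise of variance $\nu_i$. The noise is pooled, so only the conditional means of her payments have to be financed. We prove that she is never better off than the robust investor if and only if $\nu_i\ge\eta_i/\gamma$ for every $i$. For terminal wealth and positive noise levels, we then determine the order of her worst-case shortfall in log certainty equivalent. If $\gamma>1$, the shortfall is bounded below the threshold $\eta_i/\gamma$, logarithmic in the horizon at the threshold, and linear above it. At the threshold, the two investors therefore have the same long-run welfare in every bounded stochastic environment. If $\gamma<1$, the transition from bounded to linear occurs at the strictly smaller threshold $\gamma+\eta_i-1$. The proofs combine Gaussian reverse hypercontractivity and noise stability with a martingale construction of one scalar index for each Brownian motion.

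## 1 Introduction

Robust control describes an investor who distrusts her model and evaluates each strategy under penalised alternatives to it (Anderson et al., 2003). Uppal and Wang (2003) let the distrust differ across sources of risk, and Maenhout (2004) scales the penalty by the value function so that the problem stays homothetic. The penalty parameters are hard to interpret, so it is useful to know which other frictions have the same effect.

One answer is that robustness amounts to greater, possibly source-dependent, risk aversion within recursive utility (Maenhout, 2004; see also Schroder and Skiadas, 2003). A second line of work relates robustness to limited information. Kasa (2006) finds an observational equivalence between robust filtering and information capacity in a Kalman filtering problem. Luo and Young (2010) and Luo (2017) study the two frictions together in consumption and portfolio problems. These informational results rest on linear Gaussian dynamics.

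Garces and Shen (2024) solve the homothetic problem with random coefficients, constraints on investment and consumption, and an ambiguity matrix $H=\mathrm{diag}(\eta_1,\dots,\eta_n)$. When the coefficients are deterministic, $H$ affects their value function only through $(I+H/\gamma)^{-1/2}$. This matrix shrinks the market price of risk, and its inverse stretches the constraint set. It is also the correlation matrix between a Brownian motion $W$ and its noisy version $W+(H/\gamma)^{1/2}B$. This suggests a question: *does ambiguity aversion cost the same as observation noise of variance $\eta_i/\gamma$, and does the answer survive a stochastic environment?*

To answer it, we consider an ambiguity-neutral investor who selects Gaussian indices for each source and receives payments that depend on noisy readings of them. Letting the agent choose what to encode before noise is added is an idea from the efficient coding literature (see Frydman and Jin, 2022). A fund pools the noise of many such investors and hedges the average payment in the constrained market. We obtain three results.

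1. Noise costs at least as much as ambiguity in every market exactly when $\nu_i\ge\eta_i/\gamma$ for all $i$ (Theorem 3.1). This holds with or without consumption.
2. For terminal wealth and positive noise levels, we find the order of the worst-case gap in the opposite direction for all parameter values (Theorem 3.2). If $\gamma>1$, the threshold is again $\eta_i/\gamma$, and the gap at the threshold is logarithmic in the horizon. With one source we also find the exact leading constant. If $\gamma<1$, the threshold is $\gamma+\eta_i-1$.
3. The choice of indices matters. For $\gamma>1$, an investor who simply reads the noisy Brownian paths can lose almost all her gains from trade (Proposition 4.1). One well-chosen number per source restores the robust investor's long-run welfare (Corollary 3.1).

The closest mathematical result is the reverse hypercontractive inequality of Borell (1982). If $H$ is scalar and there is no consumption, the robust criterion is a power mean, and the inequality in Theorem 3.1 follows directly from Borell's. With distinct $\eta_i$, the criterion depends on more than the law of the payoff. It is given by a backward stochastic differential equation (BSDE) with an anisotropic quadratic driver. Frei et al. (2011) bound such equations by projection and symmetrisation, whereas we use iterated power means. The upper bounds in Theorem 3.2 are converses to hypercontractivity and come from Doob's maximal identity (see Nikeghbali and Yor, 2006). The lower bounds use the noise stability theorem of Borell (1985). We know of no earlier comparison of ambiguity and noise that is uniform over stochastic environments and constraints.

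Section 2 defines the two investors, and Section 3 proves the main results. Section 4 treats the case in which the Brownian paths themselves serve as indices. Section 5 concludes.

## 2 Statement of the Problem

This section sets up the market and the two optimisation problems, and records the Gaussian inequalities that we use.

Let $W$ be an $n$-dimensional Brownian motion on $[0,\infty)$ with augmented filtration $\mathbb F=\{\mathcal F_t\}$. We call its coordinates *sources*. Trading ends at time $T$. The market has interest rate $r$, volatility matrix $\sigma$ and market price of risk $\theta$. Portfolio weights $\pi$ give the exposure $p=\sigma^\top\pi$. With consumption rate $c$, wealth satisfies
$$dX=X\big[(r+p^\top\theta-c)\,dt+p^\top dW\big],\qquad X(0)=1 .$$
Put $U(x)=x^{1-\gamma}/(1-\gamma)$, where $\gamma\in(0,1)\cup(1,\infty)$. Utility from consumption has weight $\chi$, and utility from terminal wealth has weight $\beta$.

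**Assumption 2.1.** The processes $r,\sigma,\theta$ are bounded and predictable, and $\sigma\sigma^\top$ is invertible. Exposures lie in $\Gamma(t)=\sigma(t)^\top\Pi$, where $\Pi$ is closed and convex and $0\in\Pi$. Consumption rates lie in a set $\mathscr C$, and one of the following holds.

- *Investment and consumption:* $\chi=1$, $\beta>0$, and $\mathscr C\subset[0,\infty)$ is a closed interval with upper endpoint $\overline c\in(0,\infty]$.
- *Terminal wealth:* $\chi=0$, $\beta=1$ and $\mathscr C=\{0\}$. All consumption terms below are then read as zero.

This assumption is in force throughout. A *market* is a choice of $(T,r,\sigma,\theta,\Pi)$. The set $\mathcal A$ consists of all predictable $(p,c)$ with values in $\Gamma\times\mathscr C$ such that $\int_0^T(|p|^2+c)\,dt<\infty$ almost surely.

The robust investor has ambiguity matrix $H=\mathrm{diag}(\eta_1,\dots,\eta_n)\ge0$ and criterion
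$$V(t,x)=\sup_{(p,c)}\inf_\phi\mathbb E^{\mathbb Q(\phi)}_{t,x}\Big[\int_t^T\Big(\chi U(cX)+\frac{1-\gamma}{2}\,\phi^\top H^{-1}\phi\,V(s,X)\Big)ds+\beta U(X(T))\Big].$$
Here $W$ has drift $\phi$ under $\mathbb Q(\phi)$, and $\phi_i=0$ if $\eta_i=0$. Write
$$d_i=\gamma+\eta_i,\qquad b_i=d_i-1,\qquad D=\gamma I+H .$$
Substituting $V(t,x)=U(xe^{y(t)})$ into the Hamilton–Jacobi–Bellman–Isaacs (HJBI) equation and minimising over $\phi$ gives the BSDE
$$dy=-g(t,y,z)\,dt+z^\top dW,\qquad y(T)=\frac{\log\beta}{1-\gamma},\tag{2.1}$$
with driver
$$g=r+\max_{p\in\Gamma}\Big\{p^\top\theta-\tfrac12|p|^2+\tfrac12(p+z)^\top(I-D)(p+z)\Big\}+\chi\max_{c\in\mathscr C}\big\{U(ce^{-y})-c\big\}.\tag{2.2}$$

The first maximum is Lipschitz in $z$ with a local constant of linear growth. The second is decreasing and locally Lipschitz in $y$. After a truncation in $y$, the theory of quadratic BSDEs (Kobylanski, 2000; Morlais, 2009) gives a comparison principle and a unique solution with $y$ bounded. Moreover, $\int z^\top dW$ is a martingale of bounded mean oscillation (BMO).

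Following Garces and Shen (2024), we take the robust value to be
$$V(0,1)=U(e^{y_H}),\qquad y_H:=y(0).$$
Let $(p^*,c^*)$ be the maximisers in (2.2), and let $X^*$ be their wealth process. Since $0\in\Gamma$, the norm $|p^*|$ is at most a constant times $|\theta|+|z|$. If $\chi=1$, then $c^*$ lies between two positive constants.

**Remark 2.1.** The process $Y$ of Garces and Shen (2024) corresponds to $e^{(1-\gamma)y/\gamma}$. In that variable, the consumption term of (2.2) is $\gamma^{-1}[(c^*Y)^{1-\gamma}-(1-\gamma)c^*Y]$. Their equation (3.6) has $c^*Y$ instead, and the two agree when the consumption constraint is slack. We keep the term produced by the HJBI equation, as Cheridito and Hu (2011) do without ambiguity.

We also omit the discount rate $\rho$. It can be absorbed by measuring payments in units of $\exp(\int_0^t\rho\,ds/(1-\gamma))$ and replacing $r$ by $r-\rho/(1-\gamma)$. If $\rho$ is random, the claims below must be denominated in these units.

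We next describe the second investor.

**Definition 2.1.** An *index of source $i$* is a finite or infinite sequence $G_i$ of independent, $\mathcal F_\infty$-measurable, standard normal variables with the following property. Every bounded $\sigma(G_i)$-measurable variable is a constant plus $\int_0^\infty\psi\,dW_i$, for some $\mathbb F$-predictable $\psi$ with $\mathbb E\int_0^\infty\psi^2dt<\infty$.

Thus every bet on $G_i$ is exposed to $W_i$ alone, although the size of the exposure may depend on all sources. The coefficients of $W_i$ in an orthonormal basis of $L^2[0,\infty)$ form an index, which we call the *raw index*.

Take one index for each source and events $E_i\in\sigma(G_i)$. The bounded martingales $\mathbb P(E_i\mid\mathcal F_t)$ have zero covariations, so their product is a martingale. Hence
$$\mathbb P\Big(\bigcap_iE_i\,\Big|\,\mathcal F_t\Big)=\prod_i\mathbb P(E_i\mid\mathcal F_t).\tag{2.3}$$
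In particular, $G_1,\dots,G_n$ are independent.

**Definition 2.2.** Fix $\nu=\mathrm{diag}(\nu_1,\dots,\nu_n)\ge0$. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent standard Gaussian sequences, independent of $W$. A *noisy claim* is a variable
$$F=f(S_1,\dots,S_n),\qquad S_i=G_i+\sqrt{\nu_i}\,\varepsilon_i,$$
where $f\ge0$ is Borel and each $G_i$ is an index of source $i$. A measurable family $\{F_t\}_{t\le T}$ of noisy claims is *feasible* if some $(p,c)\in\mathcal A$ satisfies
$$\mathbb E[F_t\mid\mathcal F_t]\le c(t)X(t)\ \text{ for a.e. }t<T,\qquad \mathbb E[F_T\mid\mathcal F_T]\le X(T).$$
The noisy investor's log certainty equivalent $\widehat y_\nu$ is defined by
$$U(e^{\widehat y_\nu})=\sup_{\{F_t\}\text{ feasible}}\mathbb E\Big[\chi\int_0^TU(F_t)\,dt+\beta U(F_T)\Big].$$

**Remark 2.2.** The noise restricts the payments, while the fund hedges with full information. An index may involve increments of $W$ after the payment date, but this gives no foresight. Replacing those increments by a private independent copy changes neither the law of the payment nor the amount to be financed.

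For $F\ge0$, put $\|F\|_a=(\mathbb E F^a)^{1/a}$ if $a\ne0$, and $\|F\|_0=\exp\mathbb E\log F$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $G,G'$ be standard Gaussian vectors whose coordinate pairs are independent and jointly Gaussian with correlation $\varrho\in(0,1]$, and let $(Z_1,Z_2)$ be one such pair. We use two published results.

*Reverse hypercontractivity* (Borell, 1982; see also Chen et al., 2015). If $a'\le a<1$, $\varrho^2\le(1-a)/(1-a')$, and $f$ lies between two positive constants, then
$$\big\|\mathbb E[f(G')\mid G]\big\|_{a'}\ge\|f(G')\|_a .\tag{2.4}$$

*Noise stability* (Borell, 1985; Mossel and Neeman, 2015, Theorem 1.2 and Section 1.6). If $\varrho<1$ and $f_1,f_2$ take values in $[0,1]$, then
$$\mathbb E[f_1(G)f_2(G')]\le\mathbb P\big(\Phi(Z_1)\le\mathbb Ef_1(G),\ \Phi(Z_2)\le\mathbb Ef_2(G')\big).\tag{2.5}$$

Both hold in every finite dimension, and they extend to infinite sequences by martingale convergence.

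## 3 Main Results

We first determine when noise costs at least as much as ambiguity. We then build indices and claims that imitate the robust strategy, and we find the worst-case gap between the two investors.

### 3.1 Comparison in Every Market

Set $w=p^*+z$, $k=\chi(c^*e^{-y})^{1-\gamma}$ and $K(t)=\int_0^tk\,ds$. Define a process $u$ and a measure $\widetilde{\mathbb P}$ on $\mathcal F_T$ by
$$\frac{du}{u}=\tfrac12w^\top Dw\,dt+w^\top dW,\quad u(0)=e^{y_H},\qquad \frac{d\widetilde{\mathbb P}}{d\mathbb P}=\mathcal E\Big(\int w^\top(I-D)\,dW\Big)_T .\tag{3.1}$$
Since $\int w^\top dW$ is BMO, $\widetilde{\mathbb P}$ is a probability measure (Kazamaki, 1994, Theorem 2.3). Under it, $W$ has drift $(I-D)w$.

The first lemma shows that the robust strategy maximises ordinary expected utility under $\widetilde{\mathbb P}$ when payments are measured in units of $u$.

**Lemma 3.1.** *We have*
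$$\chi\,(c^*X^*/u)^{1-\gamma}=ke^{-K},\qquad \beta\,\big(X^*(T)/u(T)\big)^{1-\gamma}=e^{-K(T)}.\tag{3.2}$$
*Every $(p,c)\in\mathcal A$ satisfies*
$$\widetilde{\mathbb E}\Big[\chi\int_0^TU\Big(\frac{cX}{u}\Big)dt+\beta U\Big(\frac{X(T)}{u(T)}\Big)\Big]\le U(1).\tag{3.3}$$
*Moreover, $\widetilde{\mathbb E}[1/u(\tau)]$ is bounded over stopping times $\tau\le T$.*

*Proof.* By (2.1) and (2.2),
$$d(\log X^*+y)=\Big[\tfrac12w^\top(D-I)w-\frac{k}{1-\gamma}\Big]dt+w^\top dW .$$
Thus $X^*e^y=ue^{-K/(1-\gamma)}$, which gives (3.2).

Put $\Xi=X/X^*$ and
$$N(t)=\int_0^tke^{-K}\frac{c}{c^*}\,\Xi\,ds+e^{-K(t)}\Xi(t).$$
By Itô's formula, the drift of $N$ under $\widetilde{\mathbb P}$ is
$$e^{-K}\Xi\Big[(p-p^*)^\top\big(\theta-p^*+(I-D)w\big)+(c-c^*)\Big(\frac{k}{c^*}-1\Big)\Big].$$
Both terms are non-positive, by the first-order conditions for the concave maximisations in (2.2). Hence $N$ is a non-negative supermartingale with $N(0)=1$.

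Now apply the tangent inequality $U(x)\le U(x')+(x')^{1-\gamma}(x/x'-1)$ at the robust optimum. By (3.2) and the identity $\int_0^Tke^{-K}dt+e^{-K(T)}=1$, the variable inside the expectation in (3.3) is at most $U(1)+N(T)-1$. This proves (3.3).

Finally, take $(p,c)=(0,c^*)$. Then $\log X$, $y$ and $K$ are bounded, so $1/u$ is at most a constant times $N$. The last assertion follows. ∎

The next lemma is the main step. An ordering of the sources lets us handle all the ambiguity coefficients at once, whatever the order in which the indices are revealed.

**Lemma 3.2.** *Suppose that $\nu_i\ge\eta_i/\gamma$ for all $i$. Then, for every noisy claim $F$ and every $t\le T$,*
$$\widetilde{\mathbb E}\,U\Big(\frac{\mathbb E[F\mid\mathcal F_t]}{u(t)}\Big)\ge\mathbb E\,U\Big(\frac{F}{u(0)}\Big).$$

*Proof.* Relabel the sources so that $\eta_1\le\dots\le\eta_n$, and put $a_i=1-d_i$. Then $1>a_1\ge\dots\ge a_n$. Given probability measures $\mu_1,\dots,\mu_n$ on the index spaces, let $P_i$ take the power mean of order $a_i$ in the $i$th variable under $\mu_i$. Define
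$$\mathcal I(\psi;\mu)=P_1P_2\cdots P_n\psi .$$
We write $\mathcal I(\psi)$ when each $\mu_i$ is the law of $G_i$. Until the last step, $f$ and $\psi$ lie between two positive constants.

*Step 1: tensorisation.* Let $A_i$ average over the noise $\sqrt{\nu_i}\,\varepsilon_i$ in the $i$th variable. Then $\mathbb E[F\mid\mathcal F_\infty]=\bar f(G)$, where $\bar f=A_1\cdots A_nf$ and $G=(G_1,\dots,G_n)$. Let $Q_i$ take the power mean of order $1-\gamma$ under the law of $S_i$.

The squared correlation between $G_i$ and $S_i$ is $1/(1+\nu_i)\le\gamma/d_i$, so (2.4) gives $P_iA_i\ge Q_i$. Power means of order below one are concave and increasing. Therefore
$$P_nA_1\cdots A_nf\ge A_1\cdots A_{n-1}P_nA_nf\ge A_1\cdots A_{n-1}Q_nf .$$
Repeating this standard argument for $n-1,\dots,1$ and using independence, we obtain
$$\mathcal I(\bar f)\ge Q_1\cdots Q_nf=\|F\|_{1-\gamma}.\tag{3.4}$$

*Step 2: convexity.* Let $\psi$ be constant on the cells of a product of finite partitions. We regard each $\mu_i$ as a probability vector, and $\mathcal I$ is then smooth near the product of the simplices. We claim that $\mathcal I^{a_i}/a_i$, read as $\log\mathcal I$ if $a_i=0$, is convex in $\mu_i$.

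If $a_i\ne0$, then $\mathcal I^{a_i}$ is an iterated power mean, with orders $a_j/a_i$ for $j<i$, of a positive array that is linear in $\mu_i$. When $a_i>0$, these orders are at least one and the mean is convex. When $a_i<0$, they are at most one and the mean is concave.

If $a_i=0$, then $\log\mathcal I$ is obtained from an array linear in $\mu_i$ by applying the maps $x\mapsto a_j^{-1}\log\int e^{a_jx}d\mu_j$ for $j<i$, read as averages when $a_j=0$. These maps are convex and increasing because $a_j\ge0$.

This proves the claim. Consequently, for any direction $e$ in the variable $\mu_i$,
$$\partial_e^2\mathcal I\ge d_i\,(\partial_e\mathcal I)^2/\mathcal I .\tag{3.5}$$

*Step 3: a submartingale.* Let $\mu_i(t)$ be the vector of conditional probabilities of the cells of $G_i$ given $\mathcal F_t$, and set $v(t)=\mathcal I(\psi;\mu(t))$. By (2.3) and Jensen's inequality,
$$v(t)\le\mathbb E[\psi(G)\mid\mathcal F_t].$$
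Each $\mu_i$ is a martingale driven by $W_i$ alone, so Itô's formula for $v$ has no cross terms between sources. By (3.5),
$$\frac{dv}{v}=\kappa\,dt+\zeta^\top dW,\qquad \kappa\ge\tfrac12\zeta^\top D\zeta .$$
Under $\widetilde{\mathbb P}$, the ratio $v/u$ has relative volatility $\zeta-w$ and relative drift
$$\kappa-\tfrac12w^\top Dw-(\zeta-w)^\top Dw\ \ge\ \tfrac12(\zeta-w)^\top D(\zeta-w)\ \ge\ \tfrac\gamma2|\zeta-w|^2 .$$
Hence $U(v/u)$ is a local $\widetilde{\mathbb P}$-submartingale.

If $\gamma>1$, this process is negative, so it is a submartingale by Fatou's lemma. If $\gamma<1$, Lemma 3.1 shows that its values at stopping times are bounded in $L^{1/(1-\gamma)}(\widetilde{\mathbb P})$, so it is again a submartingale. In both cases $\widetilde{\mathbb E}[u(t)^{\gamma-1}]<\infty$, and
$$\widetilde{\mathbb E}\,U\Big(\frac{\mathbb E[\psi(G)\mid\mathcal F_t]}{u(t)}\Big)\ge U\Big(\frac{\mathcal I(\psi)}{u(0)}\Big).\tag{3.6}$$

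*Step 4: limits.* Approximate $\bar f$ by its conditional expectations on refining product partitions that generate the Borel sets. Dominated convergence gives (3.6) for $\psi=\bar f$. Together with (3.4), this proves the lemma when $f$ lies between two positive constants.

For general $f$, apply the result to $(f\wedge L)+\delta$. If $\gamma>1$, let $L\uparrow\infty$ and then $\delta\downarrow0$. If $\gamma<1$, take the limits in the opposite order. In each case the first limit is dominated and the second is monotone. ∎

**Theorem 3.1.** *For either problem in Assumption 2.1, the following statements hold.*

*(i) We have $\widehat y_\nu\le y_H$ in every market if and only if $\nu_i\ge\eta_i/\gamma$ for all $i$.*

*(ii) If the coefficients are deterministic and $\nu=H/\gamma$, then $\widehat y_\nu=y_H$, and the raw indices attain this value.*

*Proof.* Suppose that $\nu_i\ge\eta_i/\gamma$ for all $i$, and let $\{F_t\}$ be feasible. Apply Lemma 3.2 at each date and then use (3.3). This gives
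$$u(0)^{\gamma-1}\,\mathbb E\Big[\chi\int_0^TU(F_t)\,dt+\beta U(F_T)\Big]\le U(1).$$
Hence $\widehat y_\nu\le y_H$.

For (ii), note that reading the raw indices is the same as observing $W^\nu=W+\nu^{1/2}B$, where $B$ is an independent Brownian motion. With deterministic coefficients, $z=0$ and the processes $y,p^*,c^*,k$ are deterministic. Put
$$R=\mathcal E\Big(\int (p^*)^\top\nu^{1/2}dB\Big),\qquad F_t=c^*(t)X^*(t)R(t),\qquad F_T=X^*(T)R(T).$$
Each payment is a function of $\int_0^t(p^*)^\top dW^\nu$, and the family is financed by $(p^*,c^*)$. A lognormal calculation gives
$$\mathbb E\big[(u(t)R(t))^{1-\gamma}\big]=u(0)^{1-\gamma}\exp\Big(\frac{1-\gamma}{2}\int_0^t(p^*)^\top(H-\gamma\nu)\,p^*ds\Big)=u(0)^{1-\gamma}.$$
By (3.2), the family has expected utility $U(u(0))$. This proves (ii).

It remains to prove necessity in (i). Suppose that $\gamma\nu_i<\eta_i$. Take $r=0$ and one unconstrained stock driven by $W_i$, with constant $\theta\ne0$. The matrix $H$ then enters (2.1) only through $|\theta|^2/(2d_i)$, so $y_H$ is strictly decreasing in $\eta_i$. By (ii), $\widehat y_\nu=y_{\gamma\nu}>y_H$. ∎

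**Remark 3.1.** In part (ii), the investor's exposure to the standardised noisy Brownian motion is $(I+H/\gamma)^{1/2}p^*$. The auxiliary set $\widehat\Gamma=(I+H/\gamma)^{1/2}\Gamma$ of Garces and Shen (2024) is therefore the set of exposures to the noisy signal whose pooled hedge respects the constraint.

### 3.2 Construction of Indices and Claims

In a stochastic environment, the robust strategy may depend on the whole path of $W$. We now show that, when all $b_i>0$, one number per source is enough to bound it from below.

**Lemma 3.3.** *Suppose that $b_i>0$ for all $i$. In every market there are scalar indices $G_1,\dots,G_n$ such that*
$$u(t)\ge u(0)\prod_{i=1}^n\Phi(G_i)^{1/b_i}\qquad\text{for all }t\le T.\tag{3.7}$$

*Proof.* Put $\psi_i=-b_iw_i$ on $[0,T]$ and $\psi_i=1$ after $T$. The positive continuous local martingale $M_i=\mathcal E(\int\psi_i\,dW_i)$ tends to zero at infinity. By (3.1),
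$$u(t)=u(0)\prod_iM_i(t)^{-1/b_i},\qquad t\le T.\tag{3.8}$$

Let $\overline M_i=\sup_{t\ge0}M_i(t)$. For $\lambda>1$, the process $M_i$ stopped at level $\lambda$ is a bounded martingale with limit $\lambda\mathbf 1_{\{\overline M_i\ge\lambda\}}$. Taking expectations shows that $1/\overline M_i$ is uniform on $(0,1)$, which is Doob's maximal identity.

The same representation shows that each indicator $\mathbf 1_{\{\overline M_i\ge\lambda\}}$ is a constant plus an integral against $W_i$. These indicators span a dense subspace of $L^2(\sigma(\overline M_i))$, and the square-integrable $W_i$-integrals form a closed space. Thus $G_i=\Phi^{-1}(1/\overline M_i)$ is an index of source $i$, and (3.7) follows from (3.8). ∎

Apart from the extension beyond $T$, the index $G_i$ is the normal score of the lowest level reached by the contribution of source $i$ to $u$.

The next lemma turns bounds such as (3.7) into noisy claims. For integers $j\ge0$, put $\ell_j(x)=\exp(-jx-j^2/2)$.

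**Lemma 3.4.** *Let $\gamma>1$. Fix a source and a scalar index $G$, drop the subscript $i$, and put $\alpha=(\gamma-1)/b\in(0,1]$. Suppose that a positive function $m$ satisfies $m\le\sup_j\omega_j\ell_j$ for a finite or infinite family of weights $\omega_j>0$. Then there is $f\ge0$ such that $\mathbb E[f(S)\mid\mathcal F_\infty]\le m(G)^{-1/b}$ and*
$$\mathbb E\big[f(S)^{1-\gamma}\big]\le\sum_j\omega_j^\alpha\exp\Big(-\frac{(\gamma-1)(\eta-\gamma\nu)}{2b^2}\,j^2\Big).\tag{3.9}$$

*Proof.* Take $f=\inf_jf_j$, where
$$f_j(s)=\omega_j^{-1/b}\exp\Big(\frac{js}{b}+\frac{(b-\nu)j^2}{2b^2}\Big).$$
Averaging over the noise gives $\mathbb E[f_j(S)\mid\mathcal F_\infty]=(\omega_j\ell_j(G))^{-1/b}$, which proves the first assertion. Since $S$ has variance $1+\nu$, the moment $\mathbb E[f_j(S)^{1-\gamma}]$ equals the $j$th term of (3.9). Finally, $f^{1-\gamma}\le\sum_jf_j^{1-\gamma}$. ∎

We shall apply the lemma through the following estimate. For $x\in[-j-1,-j]$, we have $\ell_j(x)\ge e^{(x^2-1)/2}$ and the Mills bound $\Phi(x)\ge\varphi(x)/(1+|x|)$. Since $\sqrt{2\pi e}<5$, these give
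$$1/\Phi(x)\le5(j+2)\,\ell_j(x),\qquad x\in[-j-1,-j].\tag{3.10}$$
For $j=0$, this inequality also holds on $[0,\infty)$.

### 3.3 The Worst-Case Welfare Gap

To show that the construction has the right order, we need markets in which every possible choice of indices can be controlled.

**Lemma 3.5.** *Let $\chi=0$, fix a source $i$ with $\nu_i>0$, and put*
$$\varrho=(1+\nu_i)^{-1/2},\qquad q=1-1/d_i,\qquad q_0=1-1/\gamma .$$
*Let $h>0$ be non-decreasing, with $\log h$ Lipschitz with constant $\Lambda>0$. Put $\mathcal Th(x)=\mathbb E\,h(\varrho x+\sqrt{1-\varrho^2}\,Z)$ for a standard normal $Z$. Then there is a market with $r=0$, $|\theta|\le1$ and $T=\Lambda^2$ in which*
$$y_H-\widehat y_\nu\ge\log\frac{\|\mathcal Th(Z)\|_{q_0}}{\|h(Z)\|_q}.$$

*Proof.* Take $Z=W_i(T)/\sqrt T$ and $\xi(t)=\mathbb E[h(Z)\mid\mathcal F_t]/\mathbb Eh(Z)$. Then $\log\xi(t)$ is a 1-Lipschitz function of $W_i(t)$, so $d\xi=-\xi\vartheta\,dW_i$ with $|\vartheta|\le1$. Consider one unconstrained stock driven by $W_i$, with unit volatility and risk premium $\vartheta$.

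When only the $i$th coordinate of $z$ is non-zero, the driver (2.2) equals $\frac12\vartheta^2-\frac q2(\vartheta+z_i)^2$. By Itô's formula, (2.1) is solved by
$$y(t)=\log\xi(t)-q^{-1}\log\mathbb E[\xi(T)^q\mid\mathcal F_t],$$
with the logarithmic convention if $q=0$. This process is bounded because $\log h$ is Lipschitz. Hence $y_H=-\log\|\xi(T)\|_q$.

Let $F$ be any feasible claim. Then $\mathbb E[\xi(T)F]\le\mathbb E[\xi(T)X(T)]\le1$. Write $\mathbb P'$ for a regular conditional probability given $(G_j,\varepsilon_j)_{j\ne i}$. Both $Z$ and $G_i$ are indices of source $i$, so by (2.3) each keeps its standard Gaussian law under $\mathbb P'$. The noise $\varepsilon_i$ remains independent of $(Z,G_i)$, and $F$ becomes a function of $S_i$.

Apply (2.5) to $f_1(G_i)=\mathbb P'(Z\le a\mid G_i)$ and to the indicator of $\{F>\lambda\}$. Taking complements in $Z$ gives, for all $a$ and $\lambda$,
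$$\mathbb P'(Z>a,\ F>\lambda)\ge\mathbb P\big(Z_1>a,\ \Phi(Z_2)\le\mathbb P'(F>\lambda)\big).$$
Let $\tilde f$ be the non-increasing function for which $\tilde f(Z_2)$ has the $\mathbb P'$-law of $F$. Integrating over the level sets of $h$ and $F$, and then using the reverse Hölder inequality, we get
$$\mathbb E'[h(Z)F]\ge\mathbb E\big[\mathcal Th(Z_2)\tilde f(Z_2)\big]\ge\|\mathcal Th(Z)\|_{q_0}\,\big(\mathbb E'F^{1-\gamma}\big)^{1/(1-\gamma)} .$$
Taking expectations and applying Jensen's inequality yields $\mathbb Eh(Z)\ge\|\mathcal Th(Z)\|_{q_0}\|F\|_{1-\gamma}$. Comparing this with the formula for $y_H$ proves the lemma. ∎

We call $T\,\big\||r|+|\theta|^2\big\|_\infty$ the *size* of a market. For fixed bounds on the coefficients, it is at most a constant times the horizon. For the terminal wealth problem, define
$$\Delta(\Theta)=\sup\{y_H-\widehat y_\nu:\ \text{markets of size at most }\Theta\}.$$
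The relevant thresholds are
$$\underline\nu_i=\min\Big\{\frac{\eta_i}{\gamma},\ \gamma+\eta_i-1\Big\}=\begin{cases}\eta_i/\gamma,&\gamma>1,\\ \gamma+\eta_i-1,&\gamma<1.\end{cases}$$
In the next theorem and its proof, $C$ denotes positive constants that depend only on $\gamma$, $H$ and $\nu$.

**Theorem 3.2.** *Let $\chi=0$ and $\nu_i>0$ for all $i$. Exactly one of the following cases applies.*

*(i) If $\gamma>1$ and $\nu_i<\underline\nu_i$ for all $i$, or if $\gamma<1$ and $\nu_i\le\underline\nu_i$ for all $i$, then $y_H-\widehat y_\nu\le C$ in every market, whatever its size.*

*(ii) If $\gamma>1$ and $\nu_i\le\underline\nu_i$ for all $i$, with equality for some $i$, then for all large $\Theta$,*
$$\frac{\log\Theta}{2(\gamma-1)}-C\ \le\ \Delta(\Theta)\ \le\ \frac{n\log\Theta}{\gamma-1}+C .$$
*If in addition $n=1$, then $\Delta(\Theta)=\dfrac{\log\Theta}{2(\gamma-1)}+O(1)$.*

*(iii) If $\nu_i>\underline\nu_i$ for some $i$, then $C^{-1}\Theta\le\Delta(\Theta)\le C\Theta$ for all large $\Theta$.*

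*The upper bounds are achieved with one scalar index per source.*

*Proof.* Since $\chi=0$, we have $X^*(T)=u(T)$. Also $g(t,y,0)\le|r|+|\theta|^2/(2\gamma)$. In a market of size at most $\Theta$, the comparison principle therefore gives $y_H\le C\Theta$, and $y_H\le\Theta$ if $\gamma>1$. The riskless strategy pays at least $e^{-\Theta}$.

*Assertion (i).* All $b_i$ are positive, so we may use the indices of Lemma 3.3. Suppose that
$$\mathbb E[f_i(S_i)\mid\mathcal F_\infty]\le\Phi(G_i)^{1/b_i}\qquad\text{for every }i.\tag{3.11}$$
Then $u(0)\prod_if_i(S_i)$ is feasible, and independence gives
$$y_H-\widehat y_\nu\le-\sum_i\log\|f_i(S_i)\|_{1-\gamma}.$$
It suffices to find functions $f_i$ that do not depend on the market, satisfy (3.11) and have $\|f_i(S_i)\|_{1-\gamma}>0$.

If $\gamma>1$, apply Lemma 3.4 with $m=1/\Phi$ and $\omega_j=5(j+2)$, as (3.10) permits. The series (3.9) converges because $\eta_i>\gamma\nu_i$.

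If $\gamma<1$, take $f_i=(2\pi)^{-1/(2b_i)}\mathbf 1_{[1,\infty)}$. On $\{G_i\le1\}$, the Gaussian tail bound and $\nu_i\le b_i$ give
$$\mathbb E[f_i(S_i)\mid\mathcal F_\infty]\le(2\pi)^{-1/(2b_i)}e^{-(G_i-1)^2/(2\nu_i)}\le\varphi(G_i-1)^{1/b_i}\le\Phi(G_i)^{1/b_i}.$$
The last step uses $\varphi(x-1)\le\Phi(x)$. For $x\le0$ this follows by integrating $\varphi$ over $[x-1,x]$, and for $x\ge0$ it follows from $\varphi<1/2$. On $\{G_i>1\}$, (3.11) holds because $(2\pi)^{-1/2}<1/2$. Finally, $\mathbb P(S_i\ge1)>0$, so the power mean is positive.

*Assertion (ii), upper bounds.* Let $\Theta\ge1$. Place half of the initial wealth in the robust strategy and half in the riskless asset. This is a strategy in $\mathcal A$, since $\Gamma$ is convex and contains zero. By (3.7) and $u(0)\le e^\Theta$, its terminal wealth is at least
$$\frac{u(0)}2\max\Big\{\prod_i\Phi(G_i)^{1/b_i},\,e^{-2\Theta}\Big\}\ \ge\ \frac{u(0)}2\prod_i\Big(\frac1{\Phi(G_i)}\wedge e^{2b_i\Theta}\Big)^{-1/b_i}.\tag{3.12}$$
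The inequality holds because every factor on the right is at most one.

Put $J_i=\lceil2\sqrt{b_i\Theta}\,\rceil$. For $x\le-J_i$, we have $\ell_{J_i}(x)\ge e^{2b_i\Theta}$. Hence Lemma 3.4 applies to the $i$th factor, with $\omega_j=5(j+2)$ for $j<J_i$ and $\omega_{J_i}=1$. It yields $f_i$ with
$$\mathbb E[f_i(S_i)^{1-\gamma}]\le CJ_i^{1+\alpha_i}\le C\Theta .$$
The claim $\frac12u(0)\prod_if_i(S_i)$ gives the stated upper bound. This argument also allows $\nu_i=0$, with $\eta_i\ge0$.

Now let $n=1$. By martingale representation, every $\mathcal F_\infty$-measurable standard normal variable is an index. Using $W(T+1)-W(T)$ to split atoms, write the variable $M_1(T)$ in (3.8) as $m(G)$, where $G$ is standard normal and $m$ is positive and non-increasing. Put
$$s_j=\int_{-j-2}^{-j}m\varphi\,dx .$$
Since $\mathbb EM_1(T)\le1$, we have $\sum_{j\ge0}s_j\le2$.

For $x\le0$, we have $\Phi(x-1)\le e^{-1/2}\Phi(x)$, and so $\Phi(x)-\Phi(x-1)\ge\Phi(x)/3$. The monotonicity of $m$ and (3.10) then give
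$$m(x)\le3s_j/\Phi(x)\le15(j+2)s_j\,\ell_j(x),\qquad x\in[-j-1,-j].$$
The bound $m\le30s_0\ell_0$ extends to $x\ge0$ by monotonicity.

The mixed strategy pays at least $\frac12u(0)(m(G)\wedge e^{2b\Theta})^{-1/b}$. Apply Lemma 3.4 with $\omega_j=15(j+2)s_j$ for $j<J$ and $\omega_J=1$. Hölder's inequality gives
$$\sum_{j\le J}\omega_j^\alpha\le1+CJ^\alpha\sum_{j<J}s_j^\alpha\le1+CJ^\alpha J^{1-\alpha}\le C\sqrt\Theta .$$
This is the sharper upper bound for $n=1$.

*Assertion (ii), lower bound.* We begin with an estimate that is also needed for (iii). Let $\bar q\in(0,1)$, $a\ge1$ and $\Lambda\ge2a/\bar q$, and put $h_a(x)=\min\{1,e^{\Lambda(x-a)}\}$. Since $\varphi(a-t)\le\varphi(a)e^{at}$,
$$\mathbb E\,h_a(Z)^{\bar q}\le\Phi(-a)+\varphi(a)\int_0^\infty e^{-at}dt\le\frac{2\varphi(a)}{a}\le\frac{e^{-a^2/2}}{a}.\tag{3.13}$$

Choose a source with $\nu_i=\eta_i/\gamma$. In the notation of Lemma 3.5, we have $0<q_0<q<1$ and $q=1-\varrho^2+\varrho^2q_0$. For an integer $s\ge1$, take $\Lambda=4s/q$ and
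$$h=\sum_{j=s}^{2s-1}e^{j^2/(2q)}\,h_j .$$
This function is non-decreasing, and $\log h$ is $\Lambda$-Lipschitz. By (3.13) and the subadditivity of $x\mapsto x^q$,
$$\mathbb Eh(Z)^q\le\sum_{j=s}^{2s-1}1/j\le1 .$$

Completing the square in the kernel of $\mathcal T$ gives
$$\mathcal Th(x)\,\varphi(x)^{1/q_0}=C^{-1}\int h(v)\exp\Big(-\frac{v^2}{2q}-\frac{(x-\lambda v)^2}{2\tau}\Big)dv,$$
where $\lambda=\varrho q_0/q$ and $\tau=q_0(1-\varrho^2)/q$. Let $s\le j<2s$ and $x\in[\lambda j,\lambda(j+1)]$, and restrict the integral to $v\in[j,j+1/s]$. On that interval,
$$h(v)\ge e^{j^2/(2q)},\qquad v^2\le j^2+5,\qquad |x-\lambda v|\le\lambda .$$
Hence $\mathcal Th\cdot\varphi^{1/q_0}\ge1/(Cs)$ on $[\lambda s,2\lambda s]$, and
$$\|\mathcal Th(Z)\|_{q_0}\ge C^{-1}s^{1/q_0-1}=C^{-1}s^{1/(\gamma-1)} .$$
Lemma 3.5 now gives a gap of at least $(\gamma-1)^{-1}\log s-C$ in a market of size at most $16s^2/q^2$. Since $\Delta$ is non-decreasing, the lower bound follows.

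*Assertion (iii).* The upper bound follows from $y_H\le C\Theta$ and $\widehat y_\nu\ge-\Theta$.

If $\gamma>1$, then $\gamma\nu_i>\eta_i$ for some $i$. In the constant one-stock market used in Theorem 3.1, with $|\theta|^2T=\Theta$, the gap equals
$$\frac\Theta2\Big(\frac1{\gamma+\eta_i}-\frac1{\gamma+\gamma\nu_i}\Big),$$
which is a positive multiple of $\Theta$.

If $\gamma<1$, choose $i$ with $\nu_i>d_i-1$. Then $q_0<0$ and $1-\varrho^2>\max\{q,0\}$. Fix $\bar q$ strictly between $\max\{q,0\}$ and $1-\varrho^2$. Then fix $\delta>0$ such that $(1+\delta)^2/(1-\varrho^2)<1/\bar q$. For $s\ge1$, take
$$\Lambda=2s/\bar q,\qquad \epsilon=e^{-s^2/(2\bar q)},\qquad h=\max\{\epsilon,h_s\}.$$
By (3.13), $\|h(Z)\|_q\le\|h(Z)\|_{\bar q}\le2^{1/\bar q}\epsilon$.

We have $\mathcal Th\ge\epsilon$ everywhere. For $x\ge-\delta s$ and large $s$, the choice of $\delta$ also gives
$$\mathcal Th(x)\ge\Phi\Big(-\frac{(1+\delta)s}{\sqrt{1-\varrho^2}}\Big)\ge\epsilon\,e^{s^2/C}.$$
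Since $q_0<0$, it follows that
$$\mathbb E\big[\mathcal Th(Z)^{q_0}\big]\le\epsilon^{q_0}\big(e^{-\delta^2s^2/2}+e^{q_0s^2/C}\big).$$
After enlarging $C$, we obtain $\|\mathcal Th(Z)\|_{q_0}\ge\epsilon\,e^{s^2/C}$ for large $s$. Lemma 3.5 gives a gap of at least $s^2/C-C$ in a market of size at most $4s^2/\bar q^{\,2}$. This proves (iii). ∎

The logarithmic upper bound extends to the problem with consumption.

**Corollary 3.1.** *Let $\gamma>1$, $H\ge0$ and $\nu=H/\gamma$. Fix the constraints, and fix coefficients that are bounded on $[0,\infty)$. For either problem in Assumption 2.1, there is a constant $C$, independent of $T$, such that*
$$0\le y_H-\widehat y_\nu\le C\log T\qquad\text{for all }T\ge2 .$$
*In particular, $y_H/T$ and $\widehat y_\nu/T$ have the same upper and lower limits as $T\to\infty$.*

*Proof.* The first inequality is Theorem 3.1. For $\chi=0$, the second was obtained in the proof of Theorem 3.2(ii).

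Let $\chi=1$. The consumption term in (2.2) is at most $\frac{\gamma}{1-\gamma}e^{(\gamma-1)y/\gamma}$, which tends to $-\infty$ as $y\to\infty$. Comparison with a large constant shows that $y\le C$, uniformly in $T$. Since $c^*\ge\min\{e^{(\gamma-1)y/\gamma},\overline c\}$, we also have $k\le C$. By (3.2), $c^*X^*\ge u/C$ and $X^*(T)\ge u(T)/C$.

Split the initial wealth equally between the robust strategy and a riskless strategy with a constant positive consumption rate in $\mathscr C$. By convexity, the combined strategy lies in $\mathcal A$. By (3.7), its consumption at every date and its terminal wealth are at least $C^{-1}$ times the left side of (3.12), with $\Theta=CT$.

A fixed multiple of the claim constructed from (3.12) can therefore be paid at every date. Doing so multiplies its expected utility by $T+\beta$, which adds $(\gamma-1)^{-1}\log(T+\beta)$ to the bound. ∎

**Remark 3.2.** Let $\chi=0$, $\gamma<1$ and $\eta_i>0$ for all $i$. No noise matrix makes $|y_H-\widehat y_\nu|=o(\Theta)$ uniformly over markets. Deterministic markets force $\nu=H/\gamma$, and that choice falls under Theorem 3.2(iii).

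Table 1 gives both thresholds for the preference parameters in the numerical study of Garces and Shen (2024).

**Table 1.** Noise thresholds for $(\eta_1,\eta_2,\eta_3)=(1,3,5)$.

| Risk aversion | $\underline\nu_i$ (Theorem 3.2) | $\eta_i/\gamma$ (Theorem 3.1) |
|---|---|---|
| $\gamma=4$ | 0.25, 0.75, 1.25 | 0.25, 0.75, 1.25 |
| $\gamma=0.9$ | 0.90, 2.90, 4.90 | 1.11, 3.33, 5.56 |

## 4 Special Case with Raw Indices

In this section the investor uses the raw indices, so her claims are functions of the path $W^\nu=W+\nu^{1/2}B$. We keep the notation $q_0=1-1/\gamma$.

### 4.1 An Explicit Bound in Complete Markets

For non-scalar $H$, the usual power transformation does not linearise (2.1) in general, even in a complete market. Theorem 3.1 nevertheless gives an explicit bound on robust consumption.

**Corollary 4.1.** *Let $\chi=1$, $\Gamma=\mathbb R^n$, $\mathscr C=[0,\infty)$ and $\nu=H/\gamma$. Put*
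$$\xi(t)=e^{-\int_0^tr\,ds}\,\mathcal E\Big(-\int\theta^\top dW\Big)_t,\qquad \widehat\xi(t)=\mathbb E[\xi(t)\mid W^\nu],$$
$$\widehat Y=\mathbb E\Big[\int_0^T\widehat\xi(t)^{q_0}dt+\beta^{1/\gamma}\,\widehat\xi(T)^{q_0}\Big].$$
*Then $c^*(0)\ge1/\widehat Y$ if $\gamma>1$, and $c^*(0)\le1/\widehat Y$ if $\gamma<1$.*

*Proof.* The coefficients are bounded, so Jensen's inequality shows that $\widehat Y$ is finite. Take
$$F_t=\widehat\xi(t)^{-1/\gamma}/\widehat Y\quad(t<T),\qquad F_T=\big(\widehat\xi(T)/\beta\big)^{-1/\gamma}/\widehat Y .$$
The pooled payments have price $\mathbb E[\int_0^T\xi(t)F_t\,dt+\xi(T)F_T]=1$, so the family is feasible by completeness. Its expected utility is $\widehat Y^\gamma/(1-\gamma)$. The robust value is $c^*(0)^{-\gamma}/(1-\gamma)$, and Theorem 3.1 gives the result. ∎

### 4.2 The Cost of Using Raw Indices

Raw indices are optimal in deterministic markets. In a stochastic environment they can be almost worthless.

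**Proposition 4.1.** *Let $\chi=0$, $\gamma>1$, $\nu_1>0$, $T>1$ and $\delta>0$. There is a market with $r=0$ and $|\theta|\le1$ in which $y_H=(T-1)/(2d_1)$, while every feasible claim $F$ on the raw indices satisfies $\log\|F\|_{1-\gamma}\le\delta$.*

*Proof.* Fix positive integers $J$ and $L$. Split $[0,1]$ into $JL$ intervals, and arrange the increments of $W_1$ over them into $J$ groups of $L$. Let $\varsigma_j$ be the product of the signs in group $j$.

Take one unconstrained stock driven by $W_1$. Its market price of risk is zero on $[0,1]$, and it equals $\varsigma_j$ on the $j$th of $J$ equal subintervals of $(1,T]$. Since $|\theta|$ is deterministic, (2.1) is solved with $z=0$, and $y_H=(T-1)/(2d_1)$.

Let $\tau=(T-1)/J$, and let $\Delta_jW$ be the increment of $W_1$ over the $j$th subinterval. The state price density is
$$\xi=\prod_{j=1}^Je^{-\tau/2}\big(\cosh\Delta_jW-\varsigma_j\sinh\Delta_jW\big).$$
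Let $\xi_0=\prod_je^{-\tau/2}\cosh\Delta_jW$, which is the conditional expectation of $\xi$ given the increments after time 1. Then
$$\|\xi_0-1\|_2^2=(\cosh\tau)^J-1,\qquad \|\xi-\xi_0\|_2\le\|\xi\|_2\le e^{T/2}.$$

Every term in the expansion of $\xi-\xi_0$ is odd in each of at least $L$ independent increments. It is therefore orthogonal to the Wiener chaoses of order below $L$. Conditioning on $W^\nu$ contracts the $l$th chaos of $W_1$ by the factor $(1+\nu_1)^{-l/2}$. With $\widehat\xi=\mathbb E[\xi\mid W^\nu]$, we obtain
$$\|\widehat\xi-1\|_2\le\big((\cosh\tau)^J-1\big)^{1/2}+(1+\nu_1)^{-L/2}e^{T/2}.$$
The right side tends to zero as $J,L\to\infty$. Since $q_0\in(0,1)$, it follows that $\|\widehat\xi\|_{q_0}\to1$.

A feasible claim on the raw indices satisfies $1\ge\mathbb E[\widehat\xi F]\ge\|\widehat\xi\|_{q_0}\|F\|_{1-\gamma}$. Taking $J$ and $L$ large proves the proposition. ∎

## 5 Conclusions

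We have shown that $\eta_i/\gamma$ can be read as a noise-to-signal ratio. It is the smallest noise level at which an ambiguity-neutral investor, whose noise is pooled, never does better than the robust investor. For $\gamma>1$, the same level makes the two investors equivalent up to a logarithmic term in log certainty equivalent. This holds in every bounded stochastic environment, under convex constraints that allow the riskless portfolio. For $\gamma<1$ and terminal wealth, a second threshold $\gamma+\eta_i-1$ appears, and the equivalence that holds with deterministic coefficients is no longer uniform over stochastic environments.

These results compare welfare and do not assert that the two investors' portfolios coincide. Two questions remain open. One is the exact constant in Theorem 3.2(ii) when $n\ge2$. The other is the full classification of the worst-case gap when there is consumption or when some sources are read without noise.
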